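\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{times}
\usepackage{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\p}{\mathbb P}
\newcommand{\sfp}{\mathsf p}
\newcommand{\sfq}{\mathsf q}
\newcommand{\m}{\mathfrak m}
\newcommand{\z}{\mathfrak z}
\newcommand{\ca}{\mathcal A}
\newcommand{\ct}{\mathcal T}
\newcommand{\tstar}{{\tau^*}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\mathrm d}
\newcommand{\regret}{\mathtt{Reg}}
\newcommand{\mar}{\mathtt{MAR}}
\DeclareMathOperator{\JS}{JS}

\newtheorem{Th}{Theorem}[section]
\newtheorem{Lem}[Th]{Lemma}
\newtheorem{Alg}[Th]{Algorithm}
\theoremstyle{remark}
\newtheorem{Rem}[Th]{Remark}

\title{An Elementary Analysis of\\ Noise-contrastive Online Change Point Detection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
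\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Puchkin, Goldman, Yakovlev, Dzis and Vinogradova on the running length and the detection delay of their change point detector FALCON. Local Rademacher complexities, contraction, peeling and the inequalities of Freedman and Bernstein are replaced by two direct computations of exponential moments. The theorem follows with its original constants. It also remains true for a smaller threshold, which is linear rather than exponential in the bound on the logits.
\end{abstract}

\section{Introduction}

Sequential detection of a change in distribution goes back to \citet{page54} and \citet{shiryaev63}. In the version considered here, independent observations $X_1, X_2, \dots$ are revealed one at a time. The first $\tstar$ of them have a density $\sfp$ with respect to a measure $\m$, and the rest have another density $\sfq$. The value $\tstar = \infty$ means that nothing changes. A detector knows none of $\tstar$, $\sfp$, $\sfq$ and has to choose an alarm time $\widehat t$. It is judged by its running length, which is $\widehat t$ when $\tstar = \infty$, and by its detection delay $\widehat t - \tstar$ when $\tstar < \infty$.

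Online learning has entered this problem in several ways. \citet{cao17} use it to estimate a post-change parameter, and \citet{markovich24} build a detector from an algorithm for tracking experts. In two-sample testing, \citet{shekhar21} and \citet{podkopaev23} turn a witness function or a classifier trained on the past into a nonnegative martingale. \citet{saha26} aggregate processes of this type to detect a change between two unknown laws. Our subject is the procedure FALCON of \citet{falcon}, which develops the contrastive method of \citet{puchkin23}. For every candidate change point $\tau$, it trains a logistic classifier online to separate $X_1, \dots, X_\tau$ from the later observations.

The main result on this procedure, \citep[Theorem 3.3]{falcon}, bounds both its running length and its delay with high probability. The hard part is the running length: the sample $X_1, \dots, X_\tau$ is reused on every round, so a martingale argument alone does not apply. The original proof, which is the only one we know of, splits the statistic into a supremum over the classifiers and a martingale. For the supremum, it uses the local Rademacher theorem of \citet{bbm05} (a consequence of Talagrand's concentration inequality), the contraction principle and a fixed point computation. For the martingale, it uses the inequality of \citet{freedman75} and peeling over the conditional variance. The delay is then bounded through Bernstein's inequality.

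We keep this splitting but change the way the two parts are centred. Let $f$ be the logistic log-likelihood, normalized by $f(0) = 0$. We find a concave quadratic $Q$ with $e^{\lambda f} \leq 1 + Q$ and centre the sequential part by the mean of $Q$. Its exponential moment is then at most one, and no variance has to be tracked. The same quantity is added to the supremum, where it acts as a ghost sample. After symmetrization, we maximize a quadratic function over a subspace of dimension at most $d$, which can be done exactly.

Several ingredients come from earlier work. Symmetrization in the presence of a negative quadratic term, and the value of the resulting supremum for a linear class, are due to \citet{liang15}. \citet{lecue14} and \citet{kanade22} symmetrize such processes inside a Laplace transform. The Gaussian linearization that finishes the computation is standard, see \citet{hsu12}. In the delay bound, the reduction to a fixed classifier and the plan for estimating its first two moments are those of \citet{falcon}. We shorten the latter by deriving a second moment bound from an exponential one, a device familiar from the theory of fast rates \citep{vanerven15}.

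\medskip
\noindent{\bfseries Contribution.}\quad
We prove \citep[Theorem 3.3]{falcon} in full (Theorem \ref{th:main}), using only Taylor's formula, the Gaussian moment generating function, and the inequalities of Jensen, Markov and Ville. The argument also removes the factor $e^B$ from the threshold, where $B$ bounds the logits, and it allows the regret in the delay bound to depend on the data.

\medskip
\noindent{\bfseries Organization of the paper.}\quad
Section \ref{sec:alg} recalls the procedure and states two lemmas on the logistic loss. Section \ref{sec:theory} contains the theorems and compares them with the original statements. All proofs are given in Appendices \ref{app:lemmas}--\ref{app:main}.

\medskip
\noindent{\bfseries Notation.}\quad
The symbol $\E_\sfp$ denotes expectation over $X \sim \sfp$, and $\|\cdot\|$ is the Euclidean norm. We write $\|g\|_{L_2((\sfp + \sfq)/2)}^2 = \frac12 \int g^2 \, (\sfp + \sfq) \, \dd\m$. The Jensen--Shannon divergence is
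\[
    \JS(\sfp, \sfq) = \frac12 \int \left( \sfp \log \frac{2\sfp}{\sfp + \sfq} + \sfq \log \frac{2\sfq}{\sfp + \sfq} \right) \dd\m.
\]

\section{Algorithm description}
\label{sec:alg}

The procedure below is exactly that of \citet{falcon}. We express it through the function
\[
    f(u) = \log \frac{2}{1 + e^{-u}} = \frac u2 - \log\cosh\frac u2,
\]
which satisfies
\begin{equation}
    \label{eq:f}
    f(0) = 0, \qquad f \leq \log 2, \qquad f'(u) = \frac1{1 + e^u} \in (0, 1), \qquad -\frac14 \leq f'' \leq 0.
\end{equation}

\subsection{Noise-contrastive approach}

Fix a compact convex set $\Theta \subset \R^d$ and a feature map $\psi$ with values in $\R^d$. The classifier indexed by $\theta$ has the logit $u_\theta(x) = \theta^\top \psi(x)$. As in the original theorem, the standing assumption is
\begin{equation}
    \label{eq:bounded}
    |u_\theta(X)| \leq B \quad \text{for all $\theta \in \Theta$, almost surely under $\sfp$ and under $\sfq$.}
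\end{equation}
For $1 \leq \tau < t$, the contrast between the observations up to $\tau$ and those after it is
\[
    \ct_{\tau, t}(\theta) = \frac{t - \tau}t \sum_{m = 1}^\tau f\big(u_\theta(X_m)\big) + \frac\tau t \sum_{s = \tau + 1}^t f\big(-u_\theta(X_s)\big).
\]
When there is no change, the following inequality is all we need to know about $f$.

\begin{Lem}
\label{lem:quadratic}
Let $\lambda = 1/(4B + 5)$ and $Q(u) = \lambda u/2 - 3\lambda^2 u^2/8$. Then, for $|u| \leq B$,
\[
    e^{\lambda f(u)} \leq 1 + Q(u), \quad \text{and hence} \quad \lambda f(u) \leq Q(u).
\]
\end{Lem}

When there is a change, we use the classifier closest to the log-density ratio. Put
\[
    \rho(\Theta) = \min_{\theta \in \Theta} \big\| u_\theta - \log(\sfp/\sfq) \big\|_{L_2((\sfp + \sfq)/2)},
    \qquad
    \Gamma = \JS(\sfp, \sfq) - \frac{\rho^2(\Theta)}2,
\]
and let $\theta^\circ$ attain the minimum.

\begin{Lem}
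\label{lem:js}
Let $\mu = 1/(B + 8)$ and suppose that $\rho(\Theta) < \infty$. Then the numbers
\[
    a_\sfp = \E_\sfp \, e^{-\mu f(u_{\theta^\circ}(X))}
    \quad \text{and} \quad
    a_\sfq = \E_\sfq \, e^{-\mu f(-u_{\theta^\circ}(X))}
\]
satisfy $a_\sfp a_\sfq \leq e^{-\mu\Gamma}$.
\end{Lem}

Both lemmas are proved in Appendix \ref{app:lemmas}.

\subsection{Online convex optimization}

For a fixed $\tau$, define the convex losses
\[
    \varphi_{\tau, s}(\theta) = -\frac1\tau \sum_{m = 1}^\tau f\big(u_\theta(X_m)\big) - f\big(-u_\theta(X_s)\big), \quad s > \tau,
\]
and set $\varphi_{\tau, s} = 0$ for $s \leq \tau$. Then $\ct_{\tau, t}(\theta) = -(\tau/t) \sum_{s \leq t} \varphi_{\tau, s}(\theta)$. An online convex optimization algorithm $\ca$ produces the iterates
\[
    \widehat\theta_{\tau, s} = 0 \quad \text{for $s \leq \tau$},
    \qquad
    \widehat\theta_{\tau, s} = \ca(\varphi_{\tau, 1}, \dots, \varphi_{\tau, s}) \in \Theta \quad \text{for $s > \tau$}.
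\]
We use only that $\widehat\theta_{\tau, s}$ is a measurable function of $X_1, \dots, X_s$ with values in $\Theta_0 = \Theta \cup \{0\}$. (If $\ca$ is randomized, condition on its seed.) For $\tstar < \infty$, the regret at the true change point and the maximum average regret are
\[
    \regret_\ca(t) = \sum_{s = 1}^t \varphi_{\tstar, s}(\widehat\theta_{\tstar, s - 1}) - \min_{\theta \in \Theta} \sum_{s = 1}^t \varphi_{\tstar, s}(\theta),
    \qquad
    \mar_\tstar = \sup_{t \geq \tstar} \frac{\regret_\ca(t)}t.
\]
Since $\regret_\ca(\tstar) = 0$, we have $\mar_\tstar \geq 0$.

\subsection{The algorithm}

\begin{Alg}[FALCON, \citealp{falcon}]
\label{alg:falcon}
Given $\ca$, $\Theta$ and a threshold $\z > 0$, compute on round $t$ the statistics
\[
    \widehat\ct_{\tau, t} = -\frac\tau t \sum_{s = 1}^t \varphi_{\tau, s}(\widehat\theta_{\tau, s - 1}), \quad 1 \leq \tau < t.
\]
The alarm time $\widehat t$ is the first round on which one of them exceeds $\z$.
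\end{Alg}

In the analysis, the iterates and the statistics are defined for all $t$, whether or not the alarm has been raised. The definition of the regret gives
\begin{equation}
    \label{eq:regret}
    \widehat\ct_{\tstar, t}
    = \max_{\theta \in \Theta} \ct_{\tstar, t}(\theta) - \frac{\tstar \, \regret_\ca(t)}t
    \geq \ct_{\tstar, t}(\theta^\circ) - \tstar \, \mar_\tstar
    \quad \text{for all $t > \tstar$.}
\end{equation}

\section{Theoretical properties}
\label{sec:theory}

We first bound a single statistic in the absence of a change.

\begin{Th}
\label{th:null}
Let $1 \leq \tau < t$, let $X_1, \dots, X_t$ be i.i.d.\ with density $\sfp$, and assume \eqref{eq:bounded}. Then, for every algorithm $\ca$,
\[
    \E \exp\left\{ \frac{\widehat\ct_{\tau, t}}{4B + 5} \right\} \leq 3^{d/2}.
\]
\end{Th}

The proof is in Appendix \ref{app:null}. For a horizon $T \geq 2$ and a level $\delta \in (0, 1)$, this bound leads to the threshold
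\begin{equation}
    \label{eq:threshold}
    \z_0 = (4B + 5) \left( \frac{d \log 3}2 + \log \frac{T^2}\delta \right).
\end{equation}

\begin{Rem}
\label{rem:threshold}
The threshold of \citet{falcon} is
\[
    \z_1 = 3e^B d + \left( \frac{19B}4 + \frac{31e^B}6 \right) \log \frac{2T(T - 1)}\delta.
\]
It is at least $\z_0$, because $4B + 5 \leq 5e^B$, $\frac52 \log 3 < 3$, $5 < \frac{31}6$ and $T^2 \leq 2T(T - 1)$.
\end{Rem}

We can now state the main theorem.

\begin{Th}
\label{th:main}
Assume \eqref{eq:bounded}. Fix an integer $T \geq 2$ and $\delta \in (0, 1)$, and run Algorithm \ref{alg:falcon} with any threshold $\z \geq \z_0$.
\begin{itemize}
    \item If $\tstar = \infty$, then $\widehat t > T$ with probability at least $1 - \delta$.
    \item If $\tstar < \infty$ and $\Gamma > 0$, put
    \begin{equation}
        \label{eq:tau_min}
        \tau_{\min} = 2 \left\lceil \frac{\z + \tstar \, \mar_\tstar + (B + 8) \log(1/\delta)}{\JS(\sfp, \sfq) - \rho^2(\Theta)/2} \right\rceil.
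    \end{equation}
    Then, on an event of probability at least $1 - \delta$, the condition $\tstar \geq \tau_{\min}$ implies $\widehat t - \tstar \leq \tau_{\min}$.
\end{itemize}
\end{Th}

The proof is in Appendix \ref{app:main}. To recover \citep[Theorem 3.3]{falcon}, where the positivity of the denominator $\Gamma$ is implicit, take $\z = \z_1$ and replace $B + 8$ by $3B + 8$ in \eqref{eq:tau_min}. The replacement is allowed, since enlarging $\tau_{\min}$ strengthens the condition and weakens the conclusion. For the same reason, the random quantity $\mar_\tstar$ may be replaced by any deterministic upper bound, such as those that follow from \citet{hazan07}. Thus the theorem holds whether the regret is read as realized or as worst-case.

\begin{Rem}
Our argument departs from two intermediate claims of \citet{falcon}. Neither is part of their main theorem. First, the decomposition that opens their Appendix B leaves out the linear term
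\[
    \frac\tau{2t} \sum_{s = \tau + 1}^t \widehat\theta_{\tau, s - 1}^\top \left( \frac1\tau \sum_{m = 1}^\tau \psi(X_m) - \psi(X_s) \right)
\]
of $\widehat\ct_{\tau, t}$. Our decomposition \eqref{eq:split} retains it.

Second, their auxiliary Theorem 3.1 states a bound of order $1/\tau$ on $\widehat\ct_{\tau, t}$. The last display of its proof concerns $\widehat\ct_{\tau, t}/\tau$, and the factor $1/\tau$ is not used in $\z_1$. In general this factor cannot be present. Take uniform $X_s \in \{-1, 1\}$, $\psi(x) = x$, $\Theta = [-1, 1]$, and let $\ca$ minimize the cumulative loss. Write $\bar X$ for the mean of $X_1, \dots, X_\tau$. With probability at least $1/8$, we have $\bar X \geq 0$ and $X_{\tau + 1} = X_{\tau + 2} = -1$. In that case
\[
    \varphi_{\tau, \tau + 1}(\theta) = \varphi_{\tau, \tau + 2}(\theta) = 2\log\cosh(\theta/2) - \theta(1 + \bar X)/2.
\]
As $\tanh(1/2) < 1/2$, we get $\widehat\theta_{\tau, \tau + 1} = 1$. As $\log\cosh(1/2) \leq 1/8$, it follows that $\widehat\ct_{\tau, \tau + 2} \geq \tau/(4\tau + 8) \geq 1/12$ for every $\tau$.
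\end{Rem}

\appendix

\section{Proofs of the results from Section \ref{sec:alg}}
\label{app:lemmas}

\subsection{Proof of Lemma \ref{lem:quadratic}}

Write $f(u) = u/2 - L$, where $L = \log\cosh(u/2) \in [0, B/2]$. For $0 \leq v \leq B$, the inequality $e^v \geq 1 + v$ gives $\tanh(v/2) \geq v/(2 + v) \geq v/(2 + B)$. Since $L = \frac12 \int_0^{|u|} \tanh(v/2) \, \dd v$, we obtain $u^2 \leq (4B + 8)L$. Therefore
\[
    f(u)^2 + \frac38 u^2 = \frac58 u^2 + (L - u)L \leq \frac58 (4B + 8) L + \frac{3B}2 L = \frac L\lambda.
\]
Now apply $e^z \leq 1 + z + z^2$, valid for $z \leq 1$, to $z = \lambda f(u)$:
\[
    e^{\lambda f(u)} \leq 1 + \frac{\lambda u}2 - \lambda L + \lambda^2 \left( \frac L\lambda - \frac38 u^2 \right) = 1 + Q(u).
\]
The second claim follows from $1 + z \leq e^z$. \qed

\subsection{Proof of Lemma \ref{lem:js}}

Write $\rho = \rho(\Theta)$ and $\JS = \JS(\sfp, \sfq)$. Since $\rho < \infty$, both densities are positive almost everywhere on $\{\sfp + \sfq > 0\}$. Draw a uniform sign $\eps$, and then draw $X$ from $\sfp$ if $\eps = 1$ and from $\sfq$ if $\eps = -1$. Put
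\[
    U = \eps \, u_{\theta^\circ}(X), \qquad V = \eps \log \frac{\sfp(X)}{\sfq(X)},
    \qquad \text{so that} \quad \E (U - V)^2 = \rho^2.
\]
If $\eps = 1$, then $e^{f(V)} = 2\sfp/(\sfp + \sfq)$ and $f'(V) = \sfq/(\sfp + \sfq)$ at the point $X$. If $\eps = -1$, the same holds with $\sfp$ and $\sfq$ exchanged. Hence
\[
    \E f(V) = \JS, \qquad \E e^{-f(V)} = 1, \qquad
    \E f'(V)(U - V) = \frac12 \int \frac{\sfp\sfq - \sfq\sfp}{\sfp + \sfq} \left( u_{\theta^\circ} - \log\frac\sfp\sfq \right) \dd\m = 0.
\]
By Taylor's formula, $e^{-y} \geq 1 - y + y^2/4$ for $y \leq \log 2$. Taking $y = f(V)$ and averaging, we get $\E f(V)^2 \leq 4\JS$. The bounds $f'' \geq -1/4$ and $|f'| \leq 1$ from \eqref{eq:f} now give
\begin{align*}
    \E f(U) &\geq \E \big[ f(V) + f'(V)(U - V) - (U - V)^2/8 \big] = \JS - \rho^2/8, \\
    \E f(U)^2 &\leq 2\E f(V)^2 + 2\E (U - V)^2 \leq 8\JS + 2\rho^2.
\end{align*}
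We have $f(U) \geq -B$ and $e^{\mu B} \leq 1/(1 - \mu B) = 1/(8\mu)$. So, by Taylor's formula again,
\[
    \frac{a_\sfp + a_\sfq}2 = \E e^{-\mu f(U)}
    \leq 1 - \mu \E f(U) + \frac{\mu^2 e^{\mu B}}2 \E f(U)^2
    \leq 1 - \mu \left( \JS - \frac{\rho^2}8 - \frac{8\JS + 2\rho^2}{16} \right)
    = 1 - \frac{\mu\Gamma}2.
\]
Thus $\sqrt{a_\sfp a_\sfq} \leq 1 - \mu\Gamma/2 \leq e^{-\mu\Gamma/2}$. \qed

\section{Proof of Theorem \ref{th:null}}
\label{app:null}

Take $\lambda$ and $Q$ from Lemma \ref{lem:quadratic}. Write $\theta_s = \widehat\theta_{\tau, s - 1}$, put $c(\theta) = \E_\sfp \, Q(-u_\theta(X))$ for $\theta \in \Theta_0$, and define
\[
    Z = \sup_{\theta \in \Theta_0} \sum_{m = 1}^\tau \Big[ Q\big(u_\theta(X_m)\big) + c(\theta) \Big],
    \qquad
    M = \sum_{s = \tau + 1}^t \Big[ \lambda f\big(-u_{\theta_s}(X_s)\big) - c(\theta_s) \Big].
\]
Add and subtract $c(\theta_s)$ on each round, and use $\lambda f \leq Q$:
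\begin{equation}
    \label{eq:split}
    \lambda \widehat\ct_{\tau, t}
    = \frac1t \sum_{s = \tau + 1}^t \sum_{m = 1}^\tau \Big[ \lambda f\big(u_{\theta_s}(X_m)\big) + c(\theta_s) \Big] + \frac\tau t M
    \leq \frac{t - \tau}t Z + \frac\tau t M.
\end{equation}
The right-hand side is a convex combination. By convexity of the exponential, it suffices to show that $\E e^M \leq 1$ and $\E e^Z \leq 3^{d/2}$.

\medskip
\noindent\emph{The term $M$.} Since $\theta_s$ is determined by $X_1, \dots, X_{s - 1}$, Lemma \ref{lem:quadratic} gives
\[
    \E \Big[ e^{\lambda f(-u_{\theta_s}(X_s))} \,\Big|\, X_1, \dots, X_{s - 1} \Big] \leq 1 + c(\theta_s) \leq e^{c(\theta_s)}.
\]
Applying this for $s = t, t - 1, \dots, \tau + 1$ yields $\E e^M \leq 1$.

\medskip
\noindent\emph{The term $Z$.} Let $X_1', \dots, X_\tau'$ be an independent copy of $X_1, \dots, X_\tau$, and let $\E'$ denote expectation over this copy. Put $Y_m = \lambda \big( \psi(X_m) - \psi(X_m') \big)/2$. The inequality $x^2 + y^2 \geq (x - y)^2/2$ gives
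\[
    Q\big(u_\theta(X_m)\big) + Q\big(-u_\theta(X_m')\big) \leq \theta^\top Y_m - \frac34 (\theta^\top Y_m)^2.
\]
The second term on the left has mean $c(\theta)$. Therefore
\[
    Z \leq \E' W, \quad \text{where} \quad W = \sup_{\theta \in \R^d} \sum_{m = 1}^\tau \Big[ \theta^\top Y_m - \frac34 (\theta^\top Y_m)^2 \Big],
\]
and $\E e^Z \leq \E e^W$ by Jensen's inequality.

The vectors $Y_m$ are independent and symmetric. So the law of $W$ does not change if we multiply them by independent uniform signs $\eps = (\eps_1, \dots, \eps_\tau)$. Let $\Pi$ be the orthogonal projector in $\R^\tau$ onto the subspace $H = \{ (\theta^\top Y_m)_{m \leq \tau} : \theta \in \R^d \}$, whose dimension $r$ is at most $d$. Then $W$ has the same law as
\[
    \sup_{v \in H} \Big[ \eps^\top v - \frac34 \|v\|^2 \Big] = \frac13 \|\Pi\eps\|^2.
\]
Condition on $Y_1, \dots, Y_\tau$, and let $g$ be an independent standard Gaussian vector in $\R^\tau$. Using $\cosh x \leq e^{x^2/2}$ in each coordinate, and then $\|\Pi g\|^2 \sim \chi^2_r$, we find
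\[
    \E_\eps \, e^{\|\Pi\eps\|^2/3}
    = \E_g \E_\eps \, e^{\sqrt{2/3} \; \eps^\top \Pi g}
    \leq \E_g \, e^{\|\Pi g\|^2/3}
    = (1 - 2/3)^{-r/2} \leq 3^{d/2}.
\]
Hence $\E e^Z \leq 3^{d/2}$. \qed

\section{Proof of Theorem \ref{th:main}}
\label{app:main}

\noindent\emph{Running length.} There are fewer than $T^2$ pairs $1 \leq \tau < t \leq T$. By Theorem \ref{th:null}, Markov's inequality and \eqref{eq:threshold},
\[
    \p(\widehat t \leq T) \leq T^2 \, 3^{d/2} \, e^{-\z_0/(4B + 5)} = \delta.
\]

\medskip
\noindent\emph{Detection delay.} Write $n = \tstar$ and $\ell = \log(1/\delta)$. In the notation of Lemma \ref{lem:js}, put
\[
    \xi = -\sum_{m = 1}^n \Big[ \mu f\big(u_{\theta^\circ}(X_m)\big) + \log a_\sfp \Big],
    \qquad
    \zeta_k = -\sum_{s = n + 1}^{n + k} \Big[ \mu f\big(-u_{\theta^\circ}(X_s)\big) + \log a_\sfq \Big].
\]
Both $e^\xi$ and $e^{\zeta_k}$ are products of independent factors of mean one. Thus $N_k = (e^\xi + e^{\zeta_k})/2$, $k \geq 0$, is a nonnegative martingale of mean one with respect to $\sigma(X_1, \dots, X_{n + k})$. The maximal inequality of \citet{ville39} states that such a martingale ever reaches the level $1/\delta$ with probability at most $\delta$. We work on the event that $N_k < 1/\delta$ for all $k$. Since $e^{(\xi + \zeta_k)/2} \leq N_k$ and $e^{\zeta_k} \leq 2N_k$, on this event
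\[
    \xi + \zeta_k < 2\ell \quad \text{and} \quad \zeta_k < \ell + \log 2 \quad \text{for all $k$.}
\]
Suppose that $\tau_{\min} \leq n$. Take $k = \tau_{\min}$ and $\alpha = k/(n + k) \in (0, 1/2]$. The identity $\alpha n = (1 - \alpha)k$ and Lemma \ref{lem:js} give
\begin{align*}
    \mu \ct_{n, n + k}(\theta^\circ)
    &= -(1 - \alpha) k \log(a_\sfp a_\sfq) - \alpha(\xi + \zeta_k) - (1 - 2\alpha)\zeta_k \\
    &> \frac{\mu k \Gamma}2 - \ell + (1 - 2\alpha) \left( \frac{\mu k \Gamma}2 - \log 2 \right).
\end{align*}
By \eqref{eq:tau_min}, we have $\mu k \Gamma/2 \geq \mu(\z + n \, \mar_n) + \ell$. In particular, the last term of the display is nonnegative, because $\mu\z \geq \frac{4B + 5}{B + 8} \log 4 \geq \log 2$. It follows that $\ct_{n, n + k}(\theta^\circ) > \z + n \, \mar_n$. Then \eqref{eq:regret} gives $\widehat\ct_{n, n + k} > \z$, and so $\widehat t \leq \tstar + \tau_{\min}$. \qed

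\end{document}
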